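# A Local Sauer Lemma and the Localization Ability of Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The local shatter profile of a learning algorithm counts the different functions with a given number of errors that the algorithm returns on subsamples of a general sample. We prove that, for every set of functions of VC dimension $d$, this profile can be made independent of the sample length $L$. Given the unlabeled objects, we construct an ordering of functions and return the first function that fits the training data. For every target in the set, all $2^L$ training subsamples together then produce at most $(C_{7m+d}^{d})^{13}$ functions with at most $m$ errors. This is optimal up to a constant power for all $d\ge1$ and $m\ge2$, and one ordering can serve a countable family of sets. Consequently, plain counting gives a generalization bound of optimal order for training and hidden samples of equal length. The bound remains valid for stratified, biased, and adversarially enlarged training samples.

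Classical generalization bounds charge for every function in a set, although a learning algorithm that faces a fixed target uses only some of them. Vorontsov [1] proposed counting only the functions that the algorithm actually returns, separately for each number of errors. He argued that an algorithm with good *localization ability* needs no restriction on the complexity of the set. In his experiments, however, even the local counts were far too large, and he concluded that bounds based on counting are loose by nature. This leaves a basic question: how strong can localization be?

We answer it up to a constant power, for algorithms that see the hidden objects but not their labels. The Sauer lemma [2, 3] allows about $L^d$ functions on a sample of length $L$. We show that, for a suitable algorithm, the sample length can be replaced by the number of errors.

Section 1 states the problem and reviews earlier work. Section 2 shows that two close functions can independently select the same approximation with a probability that does not depend on $L$. Section 3 turns this fact into an ordering and proves the main theorem. Section 4 derives generalization bounds. Section 5 gives lower bounds, and Section 6 lists what remains open.

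## 1. LOCAL SHATTER PROFILE

Fix a general sample $X$ of $L$ objects; coinciding objects are treated as different elements. We consider classification into two classes and identify a function with its vector of values in the cube $\{0,1\}^X$. Put
$$E(u,v)=\{x\in X: u(x)\ne v(x)\},\qquad \rho(u,v)=|E(u,v)|.$$
If $y$ is the target function, then $\rho(u,y)$ is the number of errors of $u$. The *VC dimension* of a nonempty set $A\subseteq\{0,1\}^X$ is the largest size of a subsample on which $A$ realizes all labelings.

A learning algorithm $\mu$ receives a training subsample $T\subseteq X$ with the values of $y$ on it and returns a function $\mu(T,y)$. It is *consistent* if this function agrees with $y$ on $T$. Our algorithms are deterministic and *transductive*: they may use the unlabeled objects of $X$. This is more information than the observer has in [1], and our construction relies on it.

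Under the weak probabilistic axiom of [1], $T$ is distributed uniformly over the subsamples of length $l$. The other $k=L-l$ objects form the hidden sample.

**Definition 1.1** [1]**.** Fix $\mu$ and $y$. Let $D_m$ be the number of different functions with exactly $m$ errors among $\mu(T,y)$, $|T|=l$. The sequence $D_0,\dots,D_L$ is the *local shatter profile*, and its sum $\Delta_L^l$ is the *local shatter coefficient*.

We will bound a larger quantity, in which training subsamples of all lengths take part.

**Definition 1.2.** Let $\Lambda_m$ be the number of different functions with at most $m$ errors among $\mu(T,y)$, $T\subseteq X$.

Clearly $D_0+\dots+D_m\le\Lambda_m$ for every $l$. A consistent algorithm can return a function only when all its errors are hidden. Hence its probability of overfitting satisfies
$$Q_\varepsilon=\mathrm P\big[\rho(\mu(T,y),y)\ge\varepsilon k\big]\le\sum_{m\ge\varepsilon k}D_m\frac{C_{L-m}^l}{C_L^l}.\tag{1.1}$$
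This is the profile bound of [1, Theorem 4.2], in which only the term with no training errors has to be kept.

**Problem 1.1.** Given a set $A$ of VC dimension $d$, construct an algorithm that is consistent for all targets $y\in A$ and has $\Lambda_m$ bounded in terms of $m$ and $d$ alone.

Counting all functions near the target does not solve the problem. For instance, the $L$ indicators of single objects form a set of dimension 1 with all distances equal to 2.

**Earlier work.** The idea of counting only the outputs of an algorithm also appears in algorithmic luckiness [4]. Exact probabilities of overfitting are known for several model sets of functions [5]. Counts that do not depend on $L$ are known in two cases. For $k=1$, the one-inclusion graph algorithm [6] gives $\Delta_L^l\le d+1$. For problems of linear programming type, the sampling method of Clarkson and Shor bounds the number of solutions with few violated constraints [7, 8]. It requires the output to be determined by a few objects, as in a stable compression scheme [9]. We know of no earlier solution of Problem 1.1 for arbitrary sets of finite dimension.

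The optimal order of the error, $(d+\ln(1/\eta))/l$ at confidence $1-\eta$, has been reached by other methods [10, 11]; see [12, 13] for transductive upper and lower bounds. The closest result to ours is that of Hanneke and Wang [14]. They construct a randomized majority vote of five learners whose error vector carries $O(d)$ units of Shannon information about the partition. Their algorithm does not need the hidden objects. On the other hand, it need not be consistent, and their bound is an average over partitions, whereas $\Lambda_m$ counts every output, however atypical.

## 2. COMMON APPROXIMATIONS OF CLOSE FUNCTIONS

For integers $d\ge1$ and $n\ge0$, put
$$S_d(n)=C_{n+d}^d=\prod_{i=1}^d\Big(1+\frac ni\Big)=\prod_{i=1}^n\Big(1+\frac di\Big).$$
The two products show that, for positive integers $n$ and $t$,
$$S_d(n)\ge n+1,\qquad S_d(n)\ge(1+d/n)^n,\qquad S_d(tn)\le S_d(n)^t.\tag{2.1}$$

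In this section, $A$ has VC dimension at most $d$. We use two classical results.

**The Sauer lemma** [2, 3]**.** On a set of at most $n$ objects, the functions of $A$ have at most $C_n^0+\dots+C_n^d\le S_d(n)$ different restrictions.

**The one-inclusion theorem** [6]**.** There is a consistent algorithm $\varphi$ such that, for every $c\in A$ and $W\subseteq X$,
$$\#\{x\in W:\ \varphi(W\setminus\{x\},c)(x)\ne c(x)\}\le d.\tag{2.2}$$
On training labels that no function of $A$ realizes, we define $\varphi$ arbitrarily.

Fix an integer *scale* $r\ge1$. Let $W$ be an auxiliary random subsample that contains each object independently with probability $p=d/(d+r)$. It is unrelated to the training sample and serves only to define certain numerical weights. A similar use of (2.2) underlies Haussler's packing bound [15].

**Definition 2.1.** The *anchor* $a_u=a_u(W)$ of a function $u\in\{0,1\}^X$ is the function of $A$ nearest to $\varphi(W,u)$, with ties broken by a fixed rule.

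The anchor depends on $u$ only through its values on $W$.

**Lemma 2.1.** *Let $c\in A$, $J\subseteq X$, and $|J|\le r$. Then the event*
$$G=\{W\cap J=\varnothing\ \text{ and }\ \rho(a_c,c)\le6r\}$$
*has probability at least $\frac12(1+d/r)^{-r}$.*

**Proof.** The subsample $W$ misses $J$ with probability at least $(1-p)^r=(1+d/r)^{-r}$. Condition on this event. The objects outside $J$ still enter $W$ independently with probability $p$.

For $x\notin J$, let $e_x$ be the conditional probability that $\varphi(W\setminus\{x\},c)$ errs on $x$. This event is independent of whether $x\in W$. Averaging (2.2) therefore gives $p\sum_{x\notin J}e_x\le d$. The mean number of errors of $\varphi(W,c)$ outside $J$ equals
$$(1-p)\sum_{x\notin J}e_x\le\frac{(1-p)d}{p}=r.$$
By Markov's inequality, with conditional probability at least $1/2$ there are at most $2r$ such errors, and hence at most $3r$ errors on $X$. In that case, both $c$ and $a_c$ lie within distance $3r$ of $\varphi(W,c)$. This proves the lemma.

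Thus close functions often have the same anchor when they use the same $W$. The anchor may, however, take an unbounded number of values. We remove its accidental errors by voting.

**Definition 2.2.** Let $\langle a;b_1,b_2,b_3\rangle$ be the majority vote of the five functions $a,a,b_1,b_2,b_3$. It differs from $a$ exactly on $E(a,b_1)\cap E(a,b_2)\cap E(a,b_3)$. Denote by $\hat A$ the set of all such votes with $a,b_1,b_2,b_3\in A$.

Note that $A\subseteq\hat A$.

**Definition 2.3.** A *face* with *free set* $J\subseteq X$ is the set of all functions that take prescribed values outside $J$. Its *dimension* is $|J|$.

**Lemma 2.2.** *Put $N=S_d(7r)$. To every $u\in\{0,1\}^X$ one can assign weights $K_u(h)\ge0$, $h\in\hat A$, with $\sum_hK_u(h)\le1$, so that the following holds. If $u$ and $v$ lie in a face $F$ of dimension at most $r$ that meets $A$, then*
$$\sum_{h\in\hat A\cap F}K_u(h)K_v(h)\ge\frac1{4N^{11}}.\tag{2.3}$$

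**Proof.** We first define a list $H(u,a)\subseteq\hat A$ for each function $u$ and each $a\in A$. If $\rho(u,a)>7r$, the list is empty. Otherwise, divide the set
$$\{b\in A:\rho(a,b)\le6r\}$$
into classes according to the restriction to $E(u,a)$. Choose one representative of each class, and let $R(u,a)$ be the set of representatives. The Sauer lemma gives $|R(u,a)|\le N$. Put
$$H(u,a)=\{\langle a;b,b',b''\rangle:\ b\in R(u,a),\ b',b''\in A\}.$$
For fixed $b$, the vote is determined by the restrictions of $b'$ and $b''$ to $E(a,b)$, which has at most $6r$ objects. Hence $|H(u,a)|\le N^3$. The weights
$$K_u(h)=N^{-3}\,\mathrm P_W[h\in H(u,a_u)]$$
therefore have sum at most 1.

Now let $u,v,F$ be as in the statement. Let $J$ be the free set of $F$, fix $c\in A\cap F$, and take the event $G$ of Lemma 2.1. By (2.1), $\mathrm P_W(G)\ge1/(2N)$.

Suppose that $G$ occurs. The functions $u,v,c$ agree on $W$, so they have the same anchor $a$. Moreover, $\rho(a,c)\le6r$, and both $\rho(a,u)$ and $\rho(a,v)$ are at most $7r$. Consequently, there is a representative $b_u\in R(u,a)$ that agrees with $c$ on $E(u,a)$, and a representative $b_v\in R(v,a)$ that agrees with $c$ on $E(v,a)$. Put
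$$h_W=\langle a;b_u,b_v,c\rangle.$$
The vote is symmetric in its last three arguments, so $h_W\in H(u,a)\cap H(v,a)$.

We check that $h_W\in F$. Let $x\notin J$, so that $u(x)=v(x)=c(x)$. If $a(x)=c(x)$, the three votes $a,a,c$ give $h_W(x)=c(x)$. Otherwise $x\in E(u,a)\cap E(v,a)$, and the three votes $b_u,b_v,c$ give the same value.

The functions $h_W$ can thus differ from one another only on $J$. Since $c$ is fixed, $h_W$ is determined by the restrictions of $a,b_u,b_v$ to $J$. It therefore takes at most $N^3$ values on the event $G$.

Let $g(h)$ be the probability that $G$ occurs and $h_W=h$. Both $K_u(h)$ and $K_v(h)$ are at least $N^{-3}g(h)$. By the Cauchy–Schwarz inequality,
$$\sum_{h\in\hat A\cap F}K_u(h)K_v(h)\ge\frac1{N^6}\sum_hg(h)^2\ge\frac{\mathrm P_W(G)^2}{N^9}\ge\frac1{4N^{11}}.$$
This proves the lemma.

**Remark 2.1.** The weights $K_u$ depend neither on $v$ nor on $F$. They are a fractional analog of hub labels in graphs [16].

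## 3. THE LOCAL SAUER LEMMA

The next statement is a weighted form of the smallest-last ordering of a graph [17]. We will use it to combine all scales in one ordering. A related goal was achieved for generalized coloring numbers in [18].

**Lemma 3.1.** *Let $K(z,h)$ be a nonnegative matrix indexed by a finite set $B$, with all row sums at most 1. Then $B$ has a linear order $\preceq$ such that*
$$\sum_{z\preceq h}K(z,h)\le1\quad\text{for every }h\in B.$$

**Proof.** For a nonempty $U\subseteq B$, the sum of $K$ over $U\times U$ is at most $|U|$. Hence some $h\in U$ satisfies $\sum_{z\in U}K(z,h)\le1$. Start with $U=B$, place such an element last, remove it from $U$, and repeat. This gives the required order.

We state the main theorem for many sets at once. Let $A_1,A_2,\dots$ be a finite or countable family of sets of functions on $X$. Suppose that $A_i$ has VC dimension at most $d_i$, where $d_i\ge1$. Choose weights $w_i>0$ with $\sum_iw_i\le1$. For a single set, take $w_1=1$.

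Let $B$ be any set of functions that contains all the $\hat A_i$. Once $B$ is ordered, the first element of $B\cap F$ is called the *leader* of the face $F$.

**Theorem 3.1 (local Sauer lemma).** *There is a linear order on $B$ with the following property. For every $i$, every integer $r\ge1$, and every $y\in\{0,1\}^X$, the faces of dimension at most $r$ that contain $y$ and meet $A_i$ have at most*
$$\frac1{w_i}S_{d_i}(7r)^{13}$$
*different leaders.*

**Proof.** Let $K_u^{i,r}$ be the weights of Lemma 2.2 for the set $A_i$ and the scale $r$, extended by zero outside $\hat A_i$. The matrix
$$K(z,h)=\sum_i\sum_{r\ge1}\frac{w_i}{r(r+1)}K_z^{i,r}(h),\qquad z,h\in B,$$
has row sums at most 1. Order $B$ by Lemma 3.1. Then, for all $i$, $r$, and $h$,
$$\sum_{z\preceq h}K_z^{i,r}(h)\le\frac{r(r+1)}{w_i}.\tag{3.1}$$

Fix $i,r,y$, put $N=S_{d_i}(7r)$, and let $Z$ be the set of leaders to be counted. Take $z\in Z$ and a face $F$ as in the statement whose leader is $z$. Every $h\in\hat A_i\cap F$ satisfies $h\succeq z$. Since $F$ contains both $z$ and $y$, inequality (2.3) gives
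$$\sum_{h\succeq z}K_z^{i,r}(h)K_y^{i,r}(h)\ge\frac1{4N^{11}}.$$
Sum over $z\in Z$, change the order of summation, and apply (3.1):
$$\frac{|Z|}{4N^{11}}\le\sum_{h\in B}K_y^{i,r}(h)\sum_{z\preceq h}K_z^{i,r}(h)\le\frac{r(r+1)}{w_i}.$$
Finally, $4r(r+1)\le(7r+1)^2\le N^2$. This proves the theorem.

**Algorithm 3.1.** Learning by a fixed ordering

**Input:** the set $B$, ordered by Theorem 3.1 before any labels are seen; a training subsample $T$ with its labels.

**Output:** the first function of $B$ that makes no errors on $T$.

**Theorem 3.2.** *For every $i$, every target $y\in A_i$, and every integer $m\ge0$, Algorithm 3.1 satisfies*
$$\Lambda_m\le\frac1{w_i}\big(C_{7m+d_i}^{d_i}\big)^{13}.\tag{3.2}$$

**Proof.** The output exists because $y\in B$. The case $m=0$ is trivial. Let $m\ge1$, and let $z=\mu(T,y)$ have at most $m$ errors. Consider the face $F$ through $y$ with free set $E(z,y)$. This set is disjoint from $T$, so every function of $F$ fits the training data. Hence $z$ is the leader of $F$. The face has dimension at most $m$ and meets $A_i$ at $y$, so Theorem 3.1 applies. This proves the theorem.

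**Remark 3.1.** One may take $B=\{0,1\}^X$. Algorithm 3.1 is then empirical risk minimization over *all* $2^L$ functions, and only the rule for breaking ties is responsible for (3.2). This realizes the suggestion of [1] that localization can replace a restriction on complexity.

**Targets outside the set.** Consider a single set $A$ of dimension at most $d$. Let the algorithm $\mu'$ find an empirical risk minimizer in $A$, discard the training objects on which it errs, and apply Algorithm 3.1 to the rest.

**Theorem 3.3.** *Let $k\ge1$, let $y$ be arbitrary, and put $s=\min_{a\in A}\rho(a,y)$. The algorithm $\mu'$ makes no more training errors than any function of $A$, and*
$$\Delta_L^l\le S_d\big(7(k+s)\big)^{13}.$$

**Proof.** The output can err on $T$ only at the discarded objects, which gives the first assertion. At most $s$ objects are discarded. The functions that agree with $y$ on the retained objects form a face of dimension at most $k+s$. This face contains $y$ and the empirical risk minimizer, and its leader is the output. Theorem 3.1 completes the proof.

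## 4. GENERALIZATION BOUNDS

Inequality (3.2) involves no probability. To derive a generalization bound from it, we need less than the weak axiom.

**Definition 4.1.** Let $0<q<1$. A random subsample $T$ is *$q$-spread* if $\mathrm P[T\cap E=\varnothing]\le q^{|E|}$ for every $E\subseteq X$.

Under the weak axiom, this holds with $q=k/L$. It holds for stratified sampling that takes at least a fraction $1-q$ of each stratum. It also holds when the objects are examined in turn and each is included with conditional probability at least $1-q$, even if these probabilities depend on the labels. Finally, it is preserved when an adversary inspects $T$ and adds correctly labeled objects of $X$ to it.

**Theorem 4.1.** *If $y\in A_i$ and $T$ is $q$-spread, then Algorithm 3.1 satisfies, for every $m\ge0$,*
$$\mathrm P\big[\rho(\mu(T,y),y)\ge m\big]\le\sum_{z:\ \rho(z,y)\ge m}q^{\rho(z,y)}\le\frac2{w_i}\Big(\frac{182}{1-q}\Big)^{13d_i}q^{m/2}.\tag{4.1}$$
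*The sum is over all possible outputs for the target $y$.*

**Proof.** The output can equal $z$ only if $T$ misses $E(z,y)$. This gives the first inequality.

Write $d=d_i$ and $\lambda=1-q^{1/182}$. By Bernoulli's inequality, $\lambda\ge(1-q)/182$. The number $S_d(n)\lambda^d(1-\lambda)^n$ is a binomial probability and is at most 1. Taking $n=7j$, we obtain from (3.2)
$$\Lambda_j\le w_i^{-1}\lambda^{-13d}(1-\lambda)^{-91j}=w_i^{-1}\lambda^{-13d}q^{-j/2}.$$
Since $q^n=(1-q)\sum_{j\ge n}q^j$, the sum in (4.1) is at most
$$(1-q)\sum_{j\ge m}\Lambda_jq^j\le w_i^{-1}\lambda^{-13d}(1+\sqrt q)\,q^{m/2}.$$
This proves the theorem.

**Corollary 4.1.** *Under the weak axiom with $l=k$, for $y\in A_i$, the right-hand side of the profile bound (1.1) is at most $\eta$ when*
$$\varepsilon=\frac2l\Big(111\,d_i+\log_2\frac2{w_i\eta}\Big).$$

**Proof.** The right-hand side of (1.1) is at most the sum in (4.1) with $q=1/2$ and $m=\varepsilon l$. It remains to note that $13\log_2364<111$.

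For a single set, this order of accuracy cannot be improved in general by any algorithm [13]. Thus localization alone removes the factor $\ln(l/d)$ of the classical bound.

**Remark 4.1 (entropy).** Let $l=k$, and let $P_z$ be the probability of the output $z$. The second inequality of (4.1), with $q=2^{-1/2}$ and $m=0$, gives $\sum_z\sqrt{P_z}\le2^{O(d_i)}/w_i$. The Shannon entropy of the output is at most $2\ln\sum_z\sqrt{P_z}=O(d_i+\ln(1/w_i))$. This is a deterministic, consistent, transductive counterpart of the bound in [14].

**Remark 4.2 (noise).** Given $A$ of dimension at most $d$, let $A_s$, $s\ge0$, consist of the functions within distance $s$ of $A$. If $A_s$ shatters $n$ objects, then
$$2^n\le\sum_{j\le d}C_n^j\cdot\sum_{j\le s}C_n^j\le8^{d+s}(9/8)^{2n},$$
so $n\le5(d+s)$. Take $w_s=2^{-s-1}$. For $l=k$, one ordering then gives accuracy $O\big((d+s+\ln(1/\eta))/l\big)$ for every target, where $s$ is its unknown distance from $A$.

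**Taking similarity into account.** When $k\gg l$, the accuracy given by (4.1) contains a factor $\ln(L/l)$. A different algorithm, also based on anchors, removes it and still tolerates adversarial additions. Such additions are known to spoil the standard optimal learners [19].

We use the $\varepsilon$-net theorem [20] in the following form. There are absolute constants $c_1,c_2>0$ such that, for every family of sets of VC dimension at most $d$ and every distribution, $n$ independent points miss some set of measure at least $1/28$ with probability at most $c_1^de^{-c_2n}$.

**Theorem 4.2.** *For every $A$ of dimension at most $d$, there is an algorithm with values in $A$ that has the following property. If $y\in A$ and $T$ contains a uniformly random subsample of length $l$, then, with probability at least $1-\eta$, the output makes $O\big(\frac Ll(d+\ln\frac1\eta)\big)$ errors on $X$.*

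**Proof.** For different $c,c'\in A$, let $r$ be the least power of two with $r\ge\rho(c,c')$, and use anchors at scale $r$. Say that $c'$ *threatens* $c$ if
$$\mathrm P_W\big[\rho(a_c,c)\le7r\ \text{ and }\ |E(a_c,c)\cap E(c,c')|\ge r/4\big]\ge e^{-d}/4.$$
Apply Lemma 2.1 with $J=E(c,c')$. With probability at least $e^{-d}/2$, the two functions have a common anchor within distance $7r$ of both. This anchor differs from one of them on at least half of $J$, and $|J|>r/2$. Hence at least one function of each pair threatens the other.

For each $z\in A$ that fits the training data, let $t(z)$ be the largest distance to a function that also fits the data and threatens $z$; put $t(z)=0$ if there is none. Return a function $z$ that minimizes $t$. Then $\rho(z,y)\le\max\{t(z),t(y)\}=t(y)$, so it suffices to bound $t(y)$.

Fix a power of two $r<2L$ and a set $E$ of at most $7r$ objects. Call $E$ *bad* if $T$ misses a set $E\cap E(c',y)$, $c'\in A$, of size at least $r/4$. By a coupling, we may assume that $T$ contains $l$ independent uniform draws from $X$. Take a superset $E'$ of $E$ with $\min\{7r,L\}$ objects, and let $n$ be the number of draws in it. Apply the $\varepsilon$-net theorem to the uniform distribution on $E'$ and average over the binomial variable $n$. Since $|E'|\ge r/2$, the set $E$ is bad with probability at most $c_1^de^{-c_3lr/L}$, where $c_3=(1-e^{-c_2})/2$.

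If a function that fits the data threatens $y$ at scale $r$, then $E(a_y,y)$ has size at most $7r$ and is bad with $\mathrm P_W$-probability at least $e^{-d}/4$. By Markov's inequality, the probability of such a training sample is at most $4(ec_1)^de^{-c_3lr/L}$. Summing over the powers of two $r\ge m$, where $m\ge L/(c_3l)$, gives
$$\mathrm P[t(y)\ge m]\le8(ec_1)^de^{-c_3lm/L}.$$
This proves the theorem.

## 5. LOWER BOUNDS

**Theorem 5.1.** *Let $d\ge1$ and $k\ge2$. For all sufficiently large $L$, there is a set $A$ of VC dimension at most $d$ such that every algorithm consistent for the targets from $A$ satisfies, for some $y\in A$,*
$$\Lambda_k\ge\Delta_L^{L-k}\ge S_d(\lfloor k/2\rfloor).$$

**Proof.** The first inequality holds because all errors are hidden. Put $n=\lfloor k/2\rfloor$ and $M=S_d(n)$, and choose an integer $g>2kM^2$. Take $d$ disjoint complete rooted trees of depth $n$ in which every internal vertex has $g+1$ children.

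The objects are the edges of the trees and at least $k$ dummy objects. A function of $A$ is the indicator of a union of $d$ paths, one from the root to a leaf in each tree; we identify it with this union. Two edges of one tree cannot be shattered, and dummy objects are always labeled 0. Hence the dimension is at most $d$.

Suppose that every target $c$ has fewer than $M$ outputs on subsamples of length $L-k$. Let $U(c)$ be the union of their error sets. Then $|U(c)|\le kM$.

There are $M$ tuples $\sigma=(\sigma_1,\dots,\sigma_d)$ of nonnegative integers with sum at most $n$. Let $c_\sigma$ be obtained from $c$ by removing the last $\sigma_j$ edges of its $j$th path, for each $j$. Fix $\sigma$. Choose $c$ uniformly from $A$, and then choose $c'\in A$ uniformly subject to $c\cap c'=c_\sigma$. The distribution of the pair $(c,c')$ is symmetric.

Hide $E(c,c')$ together with a fixed set of $k-2\sum_j\sigma_j$ dummy objects. Both targets give the same training data and hence the same output $z$. On the edges, $z$ contains $c_\sigma$ and is contained in $c\cup c'$.

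If $z$ contains an edge of $c'\setminus c$, that edge lies in $U(c)$. Given $c$, any fixed edge outside $c$ belongs to $c'$ with probability at most $1/g$. So this event has probability at most $kM/g$. By symmetry, the same is true for $c\setminus c'$. Thus $z$ equals $c_\sigma$ on the edges, except with probability at most $2kM/g$.

Since $M\cdot2kM/g<1$, there is a target $c$ for which all $M$ different sets $c_\sigma$ occur as restrictions of outputs. This contradiction proves the theorem.

For $m\ge2$, inequality (2.1) gives $S_d(7m)\le S_d(\lfloor m/2\rfloor)^{21}$. Theorems 3.2 and 5.1 therefore settle Problem 1.1 up to a constant power. Uniformly in $d\ge1$ and $m\ge2$,
$$\sup_{X,A}\ \min_\mu\ \max_{y\in A}\ \ln\Lambda_m=\Theta\big(\ln C_{m+d}^d\big),$$
where $A$ ranges over sets of dimension at most $d$ and $\mu$ over consistent algorithms.

The next example shows that the outputs must be allowed to leave $A$.

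**Proposition 5.1.** *Let $X$ consist of $2n$ blocks of $t$ objects, let $l=k=nt$, and let $A$ be the set of indicators of the blocks. Then $A$ has dimension 1, and every consistent algorithm with values in $A$ has $D_{2t}\ge(n-1)/2$ for some target.*

**Proof.** Hide $n$ whole blocks and label all training objects 0. The output is one of the hidden blocks. At least $n+1$ blocks occur as outputs in this way, since otherwise we could hide $n$ blocks that never occur. Each of them is returned, with $2t$ errors, for the $n-1$ other hidden blocks taken as targets. Averaging over the $2n$ targets proves the proposition.

For $t=\lfloor\frac14\log_2n\rfloor$ and $n\to\infty$, the term $m=2t$ of (1.1) tends to infinity, although the probability of making any error is at most $2^{-t}$. For algorithms confined to $A$, the pessimistic conclusion of [1] is therefore correct even in dimension 1.

## 6. CONCLUSIONS AND FURTHER WORK

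– Every set of finite VC dimension admits a consistent transductive algorithm whose local shatter profile is bounded independently of the sample length. Votes of five functions and a fixed ordering are sufficient.

– The result determines orders of growth. Its constants are too large for numerical use, and we do not claim that the ordering can be computed efficiently.

– The ordering depends on the unlabeled general sample. We do not know whether a comparable profile can be attained without seeing the hidden objects.

– For fixed $d$, the best possible bound on $\Lambda_m$ grows at least as $m^d$ and at most as $m^{13d}$. The exact exponent is open. For noisy targets, Theorem 3.3 keeps the exponent $O(d)$ for the coefficient $\Delta_L^l$, but we have not proved this for the whole profile.
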